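# Repair without diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks must travel from a source to a destination through a known network of $m$ services. An unknown but fixed set of at most $k$ services is faulty, some route avoids them all, and the agents only learn whether a task as a whole has succeeded. If every failure were diagnosed, at most $k$ tasks would fail. This paper determines how many must fail, in expectation, without diagnosis.

For fixed $k$, the answer in the worst network is $m^{\lfloor k/2\rfloor}$, up to a polylogarithmic factor in general and up to a constant factor for acyclic networks. For each individual network, the answer is polynomially related to the length of its longest *ladder*, a pattern formed by its small cuts. In undirected networks it is bounded by a function of $k$ alone. The upper bounds are achieved by a local rule, also when the faults are intermittent or maliciously timed.

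## 1 Introduction

When a chain of agents fails to complete a task, the usual remedy is to find a faulty service and route around it. With $k$ faulty services, this costs at most $k$ failed tasks. However, multi-agent diagnosis requires the agents to pool their observations [16], and an agent that risks being blamed may refuse.

Roos [15] therefore lets agents learn from the final result of each task to whom they should pass the next one. He proves convergence in the limit, and observes that the method is much less efficient than collaborative diagnosis. He asks whether other exploration policies do better, whether the topology can speed up learning, and whether probability estimates can be dispensed with. Behind these questions lies a more basic one: *what does it cost, at best, to repair a network without diagnosing it?*

We answer this question for a known network with $m$ services, in which correct services never fail and at most $k$ services are faulty. The faults must leave some route intact, and only the success or failure of a whole task is observed. The optimal expected number of failed tasks then lies between $(\rho_k-1)/2$ and $\rho_k-1$, where $\rho_k$ is a covering number of the network. A local rule that estimates no probabilities attains the upper bound. The main results concern $\rho_k$.

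- **Which networks are hard?** Every network satisfies $\ell_k\le\rho_k\le 27^{k^3}\ell_k^{\,k^4}$, where $\ell_k$ is the length of its longest ladder (Theorem 1). For fixed $k$, ladders are thus the only obstacle to fast repair. In undirected networks, $\rho_k$ is bounded independently of the size of the network, even if nodes can fail (Theorem 2).
- **How hard can a network be?** For fixed $k$, every directed network has a list of $m^{\lfloor k/2\rfloor}(\log m)^{O(1)}$ routes such that, whenever some route survives a set of at most $k$ faults, a listed route survives it (Theorem 4). The exponent is optimal, and the logarithms can be dropped for acyclic networks (Theorem 3).

The closest earlier work is on fault-tolerant graph structures. It is classical that two routes suffice for one fault. Branching on the arcs of a failed route then gives lists of $O(m^{k-1})$ routes, which is the best earlier general bound that we know. Ahi et al. [1] extend the two-route fact to maximum flows, and show that two faults can force a family of linear size. So the case $k=2$ of our lower bound should be regarded as known. They also use the flow augmentation theorem of Kim et al. [11] to decide whether a *given* fault set destroys all routes. We use the same theorem to construct routes before the faults are known. Replacement path coverings [6, 17] preserve all short surviving paths, and their size grows with the path length. Routing around unknown faults has been studied when a fault is detected on reaching it [7].

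Learning from end-to-end feedback has been analyzed for additive delays [4], and for hierarchies of agents in which each route has its own reward [9, 10]. In our setting the feedback is not additive, and there may be exponentially many routes.

Section 2 describes the model. Section 3 reduces learning to the number $\rho_k$. Section 4 relates this number to the topology, Section 5 determines its worst case, and Section 6 discusses what remains open.

## 2 The model

A network is a finite directed graph $G=(N,A)$ with $m=|A|\ge2$ arcs, a source $s$ and a destination $d\ne s$. Each arc is a service provided by an agent, and parallel arcs are allowed. A *route* is a simple directed path from $s$ to $d$. We assume that a route exists. A set of arcs is a *cut* if it meets every route, and is *repairable* otherwise. For $U\subseteq N$, the set of arcs leaving $U$ is denoted by $out(U)$.

The faulty services form an unknown repairable set $F$ with $|F|\le k$, fixed in advance. Tasks are executed one after another. A task whose route avoids $F$ succeeds. A faulty service may handle a task correctly, damage it or lose it, and an adversary who knows the history decides which. A damaged or lost task fails.

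As in [15], a task carries the signatures of the services it has used, and each agent that handled it learns whether it succeeded. This happens before the next task starts.

Our assumptions differ from the general model of [15] in three ways.

- Correct services are deterministic and damage is irreversible, as in the experiments of [15].
- Agents observe nothing about the condition of a task on its way.
- The agents' rules may be designed using $G$ and $k$. This is how the topology is exploited.

We assume that agents follow their forwarding rules. We count failed tasks, not computation time.

The *repair number* $\rho_k(G)$ is the least $\rho$ for which some probability distribution $\mu$ on routes satisfies

$$\Pr_{P\sim\mu}[P\cap F=\emptyset]\ge 1/\rho\qquad\text{for every repairable }F\text{ with }|F|\le k.$$

A *repair list* is a set of routes that contains, for every such $F$, a route avoiding $F$. The least size of a repair list is denoted by $\tau_k(G)$. We have

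$$\rho_k\le\tau_k\le\lceil\rho_k(k\ln m+1)\rceil. \tag{1}$$

For the first inequality, choose uniformly from a list. For the second, sample routes independently from $\mu$ and take a union bound over the at most $m^k$ nonempty fault sets.

## 3 Distributed learning of a repair

Let $\mu$ attain $\rho_k$. An agent holding a task can read from the signatures the path $\sigma$ that the task has followed. For each such $\sigma$, the agent keeps a memory cell, initially empty, and applies the following rule.

- If the cell contains an arc, the task is passed on along that arc. Otherwise the next arc is drawn according to $\mu$, conditioned on the route starting with $\sigma$.
- After a success, the arc used is stored in the cell. After a failure, the cell is emptied.

The rule uses no reports from other agents and no shared randomness. *Could a more elaborate policy do much better?*

**Proposition 1.** *Under this rule, the expected total number of failed tasks is at most $\rho_k-1$. For every policy that observes only successes and failures, even a centralized one, some repairable set of at most $k$ permanent faults causes at least $(\rho_k-1)/2$ failures in expectation.*

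*Proof.* Divide the tasks into runs, each ending at a failure. We claim that at the start of each run, the cells of all paths that avoid $F$ are empty. This holds initially. Within a run, every task follows the route of the first task. The failing task can only be lost on a faulty arc, so it visits, and empties, all cells of fault-free paths that were filled during the run. This proves the claim.

Hence the first task of a run follows each fault-free route $P$ with probability $\mu(P)$. So, whatever happened before, the run never ends with probability at least $1/\rho_k$. The upper bound follows.

For the lower bound, write $\rho=\rho_k$. By the minimax theorem, there is a distribution $\nu$ on repairable sets of size at most $k$ such that every route avoids $F\sim\nu$ with probability at most $1/\rho$. Let the faulty services damage every task, and fix the random choices of the policy. Until the first success, the policy tries a fixed sequence of routes. Its first $t$ tasks therefore all fail with probability at least $1-t/\rho$. With $n=\lfloor\rho\rfloor$, the expected number of failures is at least

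$$\sum_{t=1}^n\Big(1-\frac t\rho\Big)=\frac{\rho-1}{2}+\frac{(\rho-n)(n+1-\rho)}{2\rho}\ge\frac{\rho-1}2 .\qquad\square$$

The same number governs learning when there are degrees of quality and no route need be perfect. For the next proposition only, let $F$ be any set of at most $k$ arcs, and let the source choose the whole route. Task $t$ has quality $u_t(P\cap F)\in[0,1]$ on route $P$, and only this quality is observed. The functions $u_t$ are unknown, fixed in advance, and nonincreasing under inclusion. The *regret* is the loss in total quality compared with the best fixed route.

**Proposition 2.** *If $2\le\rho_k\le T$, the minimax expected regret over $T$ tasks is at least $\sqrt{\rho_kT}/32$ and at most $O(\sqrt{\rho_kT\ln T})$.*

*Proof.* Write $\rho=\rho_k$, and let $P^*$ be a best route. The set $F\setminus P^*$ is repairable, and a route avoiding it is at least as good as $P^*$ for every task. Among $n=\lceil\rho\ln T\rceil$ samples from $\mu$, there is such a route with probability at least $1-1/T$. Apply to the samples an $n$-armed adversarial bandit algorithm with expected regret $O(\sqrt{nT})$ [2].

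The lower bound follows the argument of [3]. Draw $F$ from the distribution $\nu$ above, and put $\Delta=\frac18\sqrt{\rho/T}$. Using independent uniform $z_t\in[0,1]$, set $u_t(\emptyset)=\mathbf 1[z_t\le\frac12+\Delta]$, and $u_t(S)=\mathbf 1[z_t\le\frac12]$ for $S\neq\emptyset$.

Let $n_F$ be the expected number of tasks that would avoid $F$ if all feedback were fair coin flips. Its mean over $F$ is at most $T/\rho$. The Kullback–Leibler divergence of that experiment relative to the actual one is at most $4\Delta^2n_F$. By Pinsker's and Jensen's inequalities, the actual expected number of tasks avoiding $F$ is at most

$$T/\rho+T\Delta\sqrt{2T/\rho}\le 3T/4.$$

So the regret is at least $\Delta T/4$. $\square$

## 4 The role of the topology

Consider two paths $u_1\to\dots\to u_q$ and $w_1\to\dots\to w_q$, joined by one-way rungs $u_a\to w_a$. Let $s=u_1$ and $d=w_q$. We call this network $L_q$.

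```
s = u1 --> u2 --> u3 --> u4
    |      |      |      |
    v      v      v      v
    w1 --> w2 --> w3 --> w4 = d
```

**Fig. 1.** The network $L_4$.

A fault on the upper arc leaving $u_a$ excludes the rungs after $a$. A fault on the lower arc entering $w_b$ excludes the rungs before $b$. For $a=b$ exactly one route survives, and a failed task gives no hint which one.

We generalize this pattern. A *ladder* of length $\ell$ consists of arc sets $X_1,\dots,X_\ell$ and $Y_1,\dots,Y_\ell$ such that, for all $a,b$,

$$|X_a\cup Y_b|\le k,\qquad\text{and}\qquad X_a\cup Y_b\text{ is a cut}\iff a<b .$$

Let $\ell_k(G)\ge1$ be the maximal length of a ladder. *Can anything other than a long ladder make repair slow?* To show that nothing can, we need the classical structure of minimum cuts [13].

Let $G'$ be $G$, possibly with extra arcs, and let $W\subseteq A$ contain a cut of $G'$. Give the arcs of $W$ capacity 1 and all other arcs infinite capacity. We call $(G',W)$ a *frame*. Its *minimum cuts* are the smallest cuts of $G'$ contained in $W$, and their size $\lambda$ is its *order*.

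A node set $U$ with $s\in U$ and $d\notin U$ is *tight* if $out(U)$ has capacity $\lambda$. The minimum cuts are exactly the sets $out(U)$ with $U$ tight. By submodularity, unions and intersections of tight sets are tight.

By the max-flow min-cut theorem, $G'$ has $\lambda$ routes of which no two share an arc of $W$. A choice of such routes, the *rails*, is part of the frame. Each rail leaves a tight set exactly once, so a tight set contains an initial segment of each rail.

An arc is *critical* if it belongs to a minimum cut. The critical arcs of one rail, in their order $<$ along the rail, form a *lane*. Every critical arc is in exactly one lane, and every minimum cut has exactly one arc in each lane.

For a critical arc $x$, let $U_x$ be the smallest tight set containing its tail. We say that $x$ *overtakes* a critical arc $y$, written $x\triangleright y$, if the head of $y$ is in $U_x$. Two critical arcs are *compatible* if neither overtakes the other.

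**Lemma 1.** *In every frame the following hold.*

*(a) A nonempty set $Z$ of critical arcs is contained in a minimum cut if and only if its arcs are pairwise compatible. In that case $Z\subseteq out(\bigcup_{x\in Z}U_x)$.*

*(b) For $x,x'$ in one lane, the tail of $x$ is in $U_{x'}$ if and only if $x\le x'$. In that case $U_x\subseteq U_{x'}$.*

*(c) If $x\triangleright y$, $x\le x'$ and $y'\le y$, then $x'\triangleright y'$.*

*Proof.* If $Z\subseteq out(U)$ with $U$ tight, then $U_x\subseteq U$ for each $x\in Z$, so $U_x$ contains no head of an arc of $Z$. In particular, $x\in out(U_x)$ for every critical $x$. Conversely, if the arcs of $Z$ are pairwise compatible, the tight set $\bigcup_{x\in Z}U_x$ contains all their tails and none of their heads. Parts (b) and (c) hold because tight sets meet rails in initial segments. $\square$

A *staircase* of height $n$ consists of arcs $x_1<\dots<x_n$ in one lane and $y_1<\dots<y_n$ in another, such that $x_a\triangleright y_a$ for all $a$, and $x_a,y_b$ are compatible for all $a<b$. By Lemma 1(c), $x_a\triangleright y_b$ whenever $a\ge b$.

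If staircases are low, two incompatible arcs can be separated without knowing where they are. The sampling step below is the one used in [12] for independent sets in sparse graphs. Staircase patterns play a similar role in randomized communication [8].

**Lemma 2.** *Let $R,R'$ be different lanes of a frame with no staircase of height more than $h$. There are random sets $X\subseteq R$ and $Y\subseteq R'$ such that no minimum cut meets both, and*

$$\Pr[x\in X,\ y\in Y]\ge\frac1{3(h+2)}\qquad\text{whenever }x\in R,\ y\in R',\ x\triangleright y.$$

*Proof.* Each arc of $R$ overtakes an initial segment of $R'$. Let $D_1\subsetneq\dots\subsetneq D_q$ be the nonempty segments that occur, and let $D_0=\emptyset$. Put $\alpha(x)=a$ if $x$ overtakes exactly $D_a$. Let $\beta(y)$ be the least $a$ with $y\in D_a$, or $q+1$ if there is none. Both functions are nondecreasing along their lanes, and $x\triangleright y$ if and only if $\alpha(x)\ge\beta(y)$.

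Suppose that $x,y$ are compatible. For each $a$ with $\alpha(x)<a<\beta(y)$, choose $x_a,y_a$ with $\alpha(x_a)=\beta(y_a)=a$. Then $x_a\triangleright y_b$ exactly when $a\ge b$. Moreover, $y_b\triangleright x_a$ would imply $y\triangleright x$ by Lemma 1(c). So the chosen arcs form a staircase, and therefore

$$1\le\beta(y)-\alpha(x)\le h+1. \tag{2}$$

Put each integer in a set $\Omega$ independently with probability $1/(h+2)$. Let $X$ consist of the arcs $x$ with $\alpha(x)\in\Omega$. Let $Y$ consist of the arcs $y$ for which none of $\beta(y)-1,\dots,\beta(y)-h-1$ is in $\Omega$. By (2), no arc of $X$ is compatible with an arc of $Y$.

If $x\triangleright y$, the events $x\in X$ and $y\in Y$ concern disjoint sets of integers. Their joint probability is $\frac1{h+2}(1-\frac1{h+2})^{h+1}\ge\frac1{3(h+2)}$. $\square$

The next lemma is the exploration policy on which both main results rest. Its input is a sequence $C_1,\dots,C_p\subseteq A$, where $C_i$ contains the suspects for the $i$-th fault. A frame $(G,W)$ is *relevant* if the arcs of each of its minimum cuts can be assigned distinct indices $i$, each arc belonging to its $C_i$. A relevant frame has order at most $p$.

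**Lemma 3.** *Let $p,h\ge1$, and suppose that no relevant frame has a staircase of height more than $h$. Then there is a random route that avoids each repairable set $\{f_1,\dots,f_p\}$ with $f_i\in C_i$ with probability at least $(27h)^{-p^3}$. The $f_i$ need not be distinct.*

*Proof.* We shrink the sets $C_i$ at random, and $W$ always denotes their current union. The aim is to keep $f_i\in C_i$ while removing all small cuts from $W$. All guesses are uniform, so the procedure does not depend on the faults. If an earlier wrong guess makes an instruction impossible, an arbitrary route is returned.

There are rounds $\lambda=1,\dots,p$. At the start of round $\lambda$, the set $W$ should contain no cut of size less than $\lambda$. If it contains no cut of size $\lambda$ either, the round is skipped. Otherwise we take three steps.

1. Choose rails for $(G,W)$. For each $i$, guess which rail contains $f_i$, if any. Keep in $C_i$ only the arcs that agree with the guess. If the new $W$ contains no cut of size $\lambda$, end the round. Otherwise let $\Phi$ be the frame given by the new $W$ and the same rails. Each $C_i$ now meets at most one rail, so $\Phi$ is relevant. It stays fixed for the rest of the round.
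2. For each $i$, guess whether $f_i$ is critical in $\Phi$. Keep in $C_i$ only the arcs that agree with the guess.
3. For each pair $i,j$ guessed to be critical in different lanes, guess whether $f_i\triangleright f_j$, $f_j\triangleright f_i$, or neither. In the first case, draw $X,Y$ by Lemma 2, and replace $C_i,C_j$ by $C_i\cap X$ and $C_j\cap Y$. The second case is symmetric.

Call a round *successful* if all guesses are right and every $f_i$ remains in $C_i$. Given that the earlier rounds were successful, this has probability at least

$$(2(p+1))^{-p}\,(27h)^{-p(p-1)/2},$$

since $9(h+2)\le27h$.

Suppose that after a successful round, $W$ still contains a cut $Z$ of size $\lambda$. Then $Z$ is a minimum cut of $\Phi$. Each $z\in Z$ belongs to some $C_{i(z)}$. By steps 1 and 2, the fault $f_{i(z)}$ is critical and lies in the lane of $z$. By step 3 and Lemma 2, none of these $\lambda$ faults overtakes another. By Lemma 1(a) they form a cut, which contradicts repairability.

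After $p$ successful rounds, $W$ contains all the faults and no cut of size at most $p$. By the max-flow min-cut theorem, there are $p+1$ routes, not necessarily distinct, of which no two share an arc of $W$. At least one avoids the faults, and we return one uniformly at random. Since $2(p+1)^2\le27^{(p+1)/2}$, the overall probability is at least $(27h)^{-p^3}$. $\square$

We can now characterize the networks in which repair is slow.

**Theorem 1.** *For every network $G$ and every $k\ge1$,*

$$\ell_k(G)\ \le\ \rho_k(G)\ \le\ 27^{k^3}\,\ell_k(G)^{k^4}.$$

*Proof.* Write $\ell=\ell_k(G)$. In a ladder, the sets $X_a\cup Y_a$ are repairable, and no route avoids two of them. Hence $\rho_k\ge\ell$.

For the upper bound, we apply Lemma 3 with $p=k$, all $C_i=A$, and $h=\ell^{k-1}$. It suffices to show that a frame $(G,W)$ of order $\lambda$, with $2\le\lambda\le k$, has no staircase of height $\ell^{\lambda-1}+1$.

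Suppose that $(x_a),(y_a)$ is such a staircase. Let $\mathcal R$ be the set of the other $\lambda-2$ lanes. For $R\in\mathcal R$, let $\xi_R(a)$ and $\eta_R(b)$ be the arcs of $R$ that leave $U_{x_a}$ and $U_{y_b}$, respectively. Both are nondecreasing in their arguments. For $a<b$, define

$$S(a,b)=\{R\in\mathcal R:\xi_R(a)<\eta_R(b)\}.$$

This set can only grow when the interval $[a,b]$ is enlarged.

We show by induction on $t$ that if $b-a=\ell^{t+1}$ and $|S(a,b)|\le t$, then $[a,b]$ contains $\ell+1$ indices on whose pairs $S$ is constant. Divide $[a,b]$ into $\ell$ intervals of length $\ell^t$. If $S$ equals $S(a,b)$ on each of them, the $\ell+1$ endpoints will do, by monotonicity. This always happens if $t=0$. Otherwise $|S|\le t-1$ on one of the intervals, and the induction hypothesis applies to it.

Taking $t=\lambda-2$ gives $\ell+1$ indices with a common value $S$. For these indices, put

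$$X_a=\{x_a\}\cup\{\xi_R(a):R\in\mathcal R\setminus S\},\qquad Y_b=\{y_b\}\cup\{\eta_R(b):R\in S\}.$$

Each set $X_a\cup Y_b$ consists of $\lambda$ arcs of $W$. For $a<b$, it is the cut $out(U_{x_a}\cup U_{y_b})$. Indeed, that cut contains $x_a$ and $y_b$ by Lemma 1(a), and in each other lane it contains the later of $\xi_R(a)$ and $\eta_R(b)$. For $a\ge b$, we have $x_a\triangleright y_b$, so $X_a\cup Y_b$ is not a minimum cut, and hence not a cut. This is a ladder of length $\ell+1$, a contradiction. $\square$

The rungs of $L_q$ can be used in one direction only. *What happens if every connection works both ways?* For an undirected network, define $\rho_k$ in the same way, using simple undirected paths.

**Theorem 2.** *In an undirected network with at most $k$ faulty links, $\rho_k\le2^k$, and this bound is attained. If the at most $k$ faults may be links or nodes other than $s$ and $d$, then $\rho_k\le(54(k+1))^{k^3}$.*

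*Proof.* For link faults we sample from a coset of the cycle space, in the spirit of [14]. The link sets in which exactly $s$ and $d$ have odd degree form an affine space over $\mathbb F_2$, and each of them contains a route. Choose one uniformly. Its restriction to $F$ is uniform on an affine subspace of $\mathbb F_2^F$, which contains zero if $F$ is repairable. So it avoids $F$ with probability at least $2^{-k}$. In a chain of $k$ doubled links, each of the $2^k$ routes is the only survivor of a set of $k$ faults, so the bound is attained.

For the second statement, subdivide all links, so that only nodes fail. We construct a directed network. Replace each node $v\ne s,d$ by nodes $v^-,v^+$, with one arc $v^-\to v^+$ and $k+1$ parallel arcs $v^+\to v^-$. Put $s^\pm=s$ and $d^\pm=d$. Replace each link $uv$ by $k+1$ parallel arcs $u^+\to v^-$ and $k+1$ parallel arcs $v^+\to u^-$. Routes of the new network project onto the routes of the old one, and a fault at $v$ becomes a fault on $v^-\to v^+$.

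Let $U$ be a node set with at most $k$ outgoing arcs. At most $k$ nodes $v$ have $v^-\in U$ and $v^+\notin U$. Let $K(U)$ consist of both copies of these nodes. No bundle of $k+1$ parallel arcs leaves $U$. Hence every other node has both copies on the same side of $U$, and two such nodes that are adjacent lie on the same side. So every arc between $U$ and its complement, in either direction, has an end in $K(U)$, and $|K(U)|\le2k$.

By Lemma 3, it remains to exclude a staircase of height $n=2k+3$ in a frame $(G,W)$ of order at most $k$ of the directed network. Given one, put $U=U_{x_1}\cup U_{y_n}$ and $K=K(U)$. The $2k+2$ tight sets $V_a=U_{x_a}\cup U_{y_{a+1}}$ are nested. So $V_{a-1}$ and $V_a$ agree on $K$ for some $a$ with $2\le a\le n-1$. Define

$$V=(V_{a-1}\cap U)\cup(V_a\setminus U),\qquad V'=(V_a\cap U)\cup(V_{a-1}\setminus U).$$

On $U\cup K$, the pair $(V,V')$ agrees with $(V_{a-1},V_a)$. On $(N\setminus U)\cup K$, it agrees with $(V_a,V_{a-1})$. Every arc has both ends in one of these two regions. Hence the capacities of $out(V)$ and $out(V')$ sum to $2\lambda$, and both sets are tight.

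The tail of $x_a$ lies in $V_a\setminus U$, and hence in $V$. The head of $y_a$ lies in $U\setminus V_{a-1}$, and hence outside $V$. This contradicts $x_a\triangleright y_a$. $\square$

In undirected networks, the price of giving up diagnosis is therefore bounded in terms of the number of faults alone.

## 5 The worst-case cost of repair

*How large can the repair number of a directed network be?* In $L_q$, it took two faults to hide one position. We will see that faults cannot do better than this. We start with acyclic networks, where the reason is easiest to see.

**Theorem 3.** *Let $j=\lfloor k/2\rfloor$. Every acyclic network satisfies*

$$\tau_k\le2^{j+1}\sum_{i=0}^j\binom mi .$$

*If $j\ge1$ and $m\ge6j$, some acyclic network with at most $m$ arcs has $\rho_k\ge\lfloor m/(3j)\rfloor^j$.*

*Proof.* For the lower bound, connect $j$ copies of $L_q$ in series, with $q=\lfloor m/(3j)\rfloor$. Each of the $q^j$ routes is the only survivor of a set of at most $2j$ faults.

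For the upper bound, number the nodes so that all arcs point upward. Whenever $v$ is reachable from $u$, fix two $u$–$v$ paths that share only arcs lying on every $u$–$v$ path. They exist by the max-flow min-cut theorem, if those arcs get capacity 2 and the others capacity 1. For $u=v$, take the empty path.

For each set of at most $j$ arcs on a common route, connect $s$, these arcs in order, and $d$ by fixed paths in all possible ways. This gives a list of at most the stated size.

Let a route $P$ avoid $F$, and let $t_1\le t_2\le\cdots$ be the tails of the arcs in $F$. For each even $i$ with $s\le t_i<d$, select the arc $(u,v)$ of $P$ with $u\le t_i<v$. At most $j$ arcs are selected.

Consider one of the remaining pieces of $P$, say from $u'$ to $v'$. The interval $[u',v')$ contains no $t_i$ with even $i$, so it contains $t_i$ for at most one $i$. Hence at most one fault lies on any of the $u'$–$v'$ paths. Since $P$ avoids that fault, so does one of the two fixed paths. Replacing every piece in this way gives a listed route that avoids $F$. $\square$

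With cycles, there is no global order that separates the faults, and a route may have to pass the neighborhood of a fault several times. We will instead locate the faults one by one on routes that they destroy. Each fault is located only precisely enough to separate it from the others. To define this separation, we use the following result.

**Flow augmentation** (Kim et al. [11, Theorem 1.1]). *Given $G,s,d,k$, one can sample a set $B$ of additional arcs of infinite capacity such that each inclusion-minimal cut of $G$ of size at most $k$ is a minimum cut of $G+B$ with probability $2^{-O(k^4\log k)}$.*

As in [1], repeated sampling and a union bound give at most $M$ frames $(G+B,A)$ of order at most $k$, where $M\geq1$ and $M=O_k(\log m)$. Every inclusion-minimal cut of $G$ of size at most $k$ is a minimum cut of one of them. We fix these frames, with their rails, and call them the *reference frames*.

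Their minimum cuts are cuts of $G$. Their tight sets have at most $k$ outgoing arcs, so a route of $G$ crosses the boundary of such a set at most $2k$ times.

Let $Q$ be a route of $G$ that meets a lane $R$ of a reference frame. For $e\in Q$, let $\pi_{Q,R}(e)$ be the last arc of $Q\cap R$ that is at or before $e$ along $Q$. If there is none, take the first arc of $Q\cap R$ along $Q$. This map is monotone along $Q$ and fixes $Q\cap R$.

Let $Q,Q'$ be routes of $G$. A *test* on $Q\times Q'$ is one of the predicates

$$\pi_{Q,R}(e)\triangleright\pi_{Q',R'}(e')\qquad\text{and}\qquad\pi_{Q',R'}(e')\triangleright\pi_{Q,R}(e),$$

where $R,R'$ are different lanes of one reference frame that meet $Q,Q'$, respectively. There are at most $2k^2M$ tests.

Halve the arc sequence of each route recursively. The resulting intervals, from the whole route down to single arcs, are its *blocks*. A block is always considered together with its route. Every arc of a route lies in at most $\Lambda=\lceil\log_2m\rceil+1$ of its blocks.

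Blocks $I$ of $Q$ and $I'$ of $Q'$ are *independent* if every test is constant on $I\times I'$. This relation is symmetric, holds for single arcs, and is inherited by sub-blocks. We say that $I\ne Q$ is *stopped by* $I'$ if $I$ is independent of $I'$ but the parent block of $I$ is not.

**Lemma 4.** *Given routes $Q,Q'$ and a block $I'$ of $Q'$, at most $\kappa=16k^3M\Lambda$ blocks of $Q$ are stopped by $I'$.*

*Proof.* Fix a test $\theta$ with lanes $R,R'$. By Lemma 1(c), the sets $\{e\in Q:\theta(e,e')\}$ are preimages under $\pi_{Q,R}$ of segments of $R$. Depending on the test, these segments are all final or all initial. So the sets are nested as $e'$ varies.

By Lemma 1(b), a nonempty initial segment of $R$ consists of the arcs of $R$ whose tails lie in a certain tight set. The route $Q$ crosses the boundary of that set at most $2k$ times, and $\pi_{Q,R}$ is monotone along $Q$. Hence $\theta(\cdot,e')$ changes its value at most $2k$ times along $Q$.

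Choose $e'_1,e'_2\in I'$ that give the smallest and the largest of the nested sets. Suppose that $\theta$ is constant on $I\times I'$ but not on $J\times I'$, where $J$ is the parent of $I$. If $\theta(\cdot,e'_1)$ and $\theta(\cdot,e'_2)$ were both constant on $J$, they would be equal there, since they agree on $I$. Nestedness would then make $\theta$ constant on $J\times I'$.

So $J$ contains one of at most $4k$ pairs of consecutive arcs at which these two functions change. This leaves at most $4k\Lambda$ parents, and hence $8k\Lambda$ blocks $I$, for each test. $\square$

Once the faults are confined to independent blocks, we need not locate them any further.

**Lemma 5.** *Let $I_1,\dots,I_p$, with $1\le p\le k$, be pairwise independent blocks of routes $Q_1,\dots,Q_p$. Put*

$$h=Mk^{2k}+1,\qquad D=\lceil(27h)^{k^3}(k\ln m+1)\rceil.$$

*There is a list of at most $D$ routes such that every repairable set $\{f_1,\dots,f_p\}$ with $f_i\in I_i$ is avoided by one of them.*

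*Proof.* Take $C_i=I_i$. By Lemma 3 and the sampling argument for (1), it suffices to show that a staircase $(x_a),(y_a)$ in a relevant frame $(G,W)$ has height $n\le h$. Let $\lambda$ be the order of this frame.

For each $a<n$, choose a minimum cut $Z_a$ of $(G,W)$ that contains $x_a$ and $y_{a+1}$. Assign distinct block indices to its arcs, as relevance allows. The set $Z_a$ is an inclusion-minimal cut of $G$, so it is a minimum cut of some reference frame $\Phi$.

The *type* of $a$ records $\Phi$ and, for each lane of $(G,W)$, two facts about the arc of $Z_a$ in that lane: its block index and its lane in $\Phi$. There are at most $Mk^{2k}$ types. If $n>h$, two indices $a<b$ have the same type.

Then $x_a$ and $x_b$ lie in the same block $I_i$ and in the same lane of $\Phi$. Every other arc $z\in Z_a$ lies in a block $I_j$ with $j\ne i$, and in another lane of $\Phi$. The corresponding maps $\pi$ fix $x_a$, $x_b$ and $z$, and all tests are constant on $I_i\times I_j$. Since $x_a$ and $z$ are compatible in $\Phi$, so are $x_b$ and $z$.

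By Lemma 1(a), the set $(Z_a\setminus\{x_a\})\cup\{x_b\}$ is a minimum cut of $\Phi$, and hence a cut of $G$. It consists of $\lambda$ arcs of $W$, so it is also a minimum cut of $(G,W)$. But it contains $x_b$ and $y_{a+1}$, and $x_b\triangleright y_{a+1}$ in $(G,W)$. This contradicts Lemma 1(a). $\square$

It remains to show that independent blocks can be found by naming only half of the faults. The reason is that the dependencies between the faults form a forest, and half of the vertices of a forest suffice to cover its edges.

**Theorem 4.** *For every $k\ge1$ there is a constant $c_k$ such that every directed network with $m\ge2$ arcs satisfies*

$$\rho_k\le\tau_k\le c_k\,m^{\lfloor k/2\rfloor}(\log_2 m)^{O(k^4)}.$$

*Proof.* Fix a route $Q_1$, and fix a list from Lemma 5 for every sequence of pairwise independent blocks. We describe a process that, given a repairable $F$ with $|F|\le k$, finds a route avoiding $F$. We then count its possible outputs over all $F$. These outputs form a repair list.

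*The process.* At the start of phase $p$, we have routes $Q_1,\dots,Q_p$ and distinct faults $f_1,\dots,f_{p-1}$, all avoided by $Q_p$. We also have pairwise independent blocks $I_i^{p-1}$ of $Q_i$, with $f_i\in I_i^{p-1}$ for $i<p$.

If $Q_p$ avoids $F$, it is the output. Otherwise, choose $f_p\in F\cap Q_p$ and put $I_p^{p-1}=Q_p$. Choose pairwise independent blocks

$$f_i\in I_i^p\subseteq I_i^{p-1}\qquad(1\le i\le p)$$

of maximal total size. Such blocks exist, since single arcs are independent. From the list for these blocks, choose a route $Q_{p+1}$ that avoids $f_1,\dots,f_p$.

Every completed phase finds a new fault. So the output is $Q_{q+1}$ for some $q\le k$.

*The dependencies.* If $I_i^p\ne I_i^{p-1}$, the parent of $I_i^p$ is contained in $I_i^{p-1}$. By maximality, $I_i^p$ is then stopped by some $I_j^p$ with $j\ne i$. The indices $i,j$ cannot both be less than $p$, because $I_i^{p-1}$ and $I_j^{p-1}$ would be independent. This gives two facts.

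- (i) For $i<p$, either $I_i^p=I_i^{p-1}$, or $I_i^p$ is stopped by $I_p^p$.
- (ii) Either $I_p^p=Q_p$, or $I_p^p$ is stopped by $I_{j(p)}^p$ for some $j(p)<p$.

Form a graph on $\{1,\dots,q\}$ with an edge $\{p,j(p)\}$ for each $p$ in the second case of (ii). Each vertex has at most one smaller neighbor, so this graph is a forest. Let $V$ be the smaller class of a proper two-coloring. Then $|V|\le\lfloor k/2\rfloor$, and $V$ contains an end of every edge.

*The count.* There are at most $2^{k+1}m^{\lfloor k/2\rfloor}$ possibilities for $q$, $V$ and the arcs $(f_i)_{i\in V}$. Fix one. Suppose that the routes and blocks at the start of phase $p$ are also given. We count the possibilities for those produced in the phase.

Consider $I_p^p$ first. If $p\in V$, it is one of at most $\Lambda$ blocks of $Q_p$ that contain the known arc $f_p$. If $p\notin V$, then either $I_p^p=Q_p$ or $j(p)\in V$. In the latter case, there are at most $k$ possibilities for $j(p)$, at most $\Lambda$ for the block $I_{j(p)}^p$ around the known arc $f_{j(p)}$, and then at most $\kappa$ for $I_p^p$ by Lemma 4. In all cases there are at most $2k\Lambda\kappa$ possibilities for $I_p^p$.

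Given $I_p^p$, fact (i) and Lemma 4 leave at most $\kappa+1$ possibilities for each other block. Given all blocks, there are at most $D$ possibilities for $Q_{p+1}$. The number of outputs is therefore at most

$$2^{k+1}\,m^{\lfloor k/2\rfloor}\,\big(2k\Lambda\kappa\,(\kappa+1)^k\,D\big)^k .$$

Finally, $\Lambda=O(\log m)$, $\kappa=O_k(\log^2m)$ and $D=O_k(\log^{k^3+1}m)$. $\square$

By Theorem 3, the exponent is optimal for every $k$. For example, three faults in any directed network can be repaired with a nearly linear number of failed tasks, whereas four faults may require a quadratic number.

For networks with $n$ nodes and no parallel arcs, $m$ can be replaced by $n$ in Theorem 4. Indeed, such a network has a subgraph with at most $2^kn$ arcs that preserves reachability from $s$ under any $k$ arc faults [5].

## 6 Conclusions

We have determined the cost of repairing a known network of services from end-to-end successes and failures, when a fixed number $k$ of faults leaves some route intact. Diagnosis limits the number of failed tasks to $k$. Without it, the worst case is $m^{\lfloor k/2\rfloor}$ up to logarithmic factors, and a simple local rule is within a factor two of the best centralized policy on every network.

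The results also show where collaboration is valuable. For fixed $k$, the cost of repair without diagnosis is bounded on a class of networks exactly when their ladders have bounded length. It is always bounded on undirected networks.

Several questions remain. First, we do not know whether the logarithmic factors in Theorem 4 are necessary. Second, the dependence on $k$ in Theorems 1 and 4 is large, and the bound for node faults in Theorem 2 might be reducible to $2^{O(k)}$. Third, our proofs do not cover correct services with random outcomes, or one faulty agent that controls an unbounded number of services. Finally, we have measured what truthful diagnosis would save, but not whether this saving can make self-interested agents report truthfully. That question of [15] remains open.
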